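# The Originality Filter: Efficient Immunity to Uninformed Sybils in Linear Rating Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fake raters can corrupt a recommender system indirectly, by distorting the use it makes of later, honest ratings. We show that the order in which ratings arrive is enough to shut them out in polynomial time, provided the attacker has no advance knowledge of honest ratings. We assume that honest raters rate every item and follow an unknown linear model with sub-Gaussian noise. Each depends, directly or indirectly, on fewer than $k$ others, who always rate earlier. The attacker controls the rest of the $N$ identities, sees every rating once it is posted, and adapts both values and timing.

Our algorithm gives each user a list of raters to rely on. With high probability, every honest user's list is at all times *exactly* the list she would have received with no attack. The information discarded per user over $T$ items is $O(k^3\log N+k^2\log\log T)$, however ill-conditioned the honest ratings are. If the first items are rated as one batch, $k^3$ falls to $k^2$. Under a published hardness conjecture for sparse PCA, no polynomial-time algorithm has a smaller exponent.

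**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Security, Theory

**Keywords:** Recommender systems, sybils, non-myopic attacks, sparse regression

## 1. INTRODUCTION

A recommender system must decide whose opinions to use for each person it serves. When accounts are cheap, nearly all the candidates may be *sybils*, identities run by an attacker. A sybil can look informative without examining any item, because it can copy or combine ratings that others have posted.

The Influence Limiter of Resnick and Sami [15] addresses this by crediting a rater only for improving on the prediction made just before her rating. Its damage bound covers the immediate, or *myopic*, effect of each fake rating. But that rating remains an input to the underlying recommender, where it can spoil the predictions attributed to every later rater. Resnick and Sami leave such non-myopic attacks open. Their bound on information loss also presumes a recommender that already knows how to combine ratings.

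One would like to learn how to combine the ratings, and to end up with the predictions that would have been made had the sybils never existed. Even for linear models, this meets a computational barrier. Finding $k$ useful raters among $N$ is a sparse regression problem. Exhaustive search takes time $N^{\Omega(k)}$, and known efficient methods need conditions on the correlations or the coefficients. Here the attacker chooses most of the correlations, and the honest ones may be bad too. For example, two raters may agree almost perfectly while their tiny disagreement is what predicts the target. Among $k$ raters, such cancellations can be nested.

We show that time stamps remove this barrier. Our algorithm, the Originality Filter, treats every rater as a target. It keeps an estimate of each rater's *surprise*, the part of her rating that earlier ratings do not explain. An identity is set aside if its surprise can be predicted from what was posted before it. Each rater is then regressed greedily on the surprises that remain. Honest surprises are nearly orthonormal, however collinear the ratings are. A sybil cannot correlate with a later honest surprise, because it cannot foresee it. It cannot correlate with an earlier one without being set aside.

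In the model of section 2, the filter has three properties.

First, it is immune to attackers who lack advance knowledge of honest ratings. With high probability, its output for every honest user does not depend on the attack at all (Theorem 5). This covers cloning, random flooding, and strategies in which some sybils prepare the ground for others.

Second, the information it discards is polynomial in $k$ and logarithmic in $N$. Neither this loss nor the number of arithmetic operations depends on a condition number (Theorem 7).

Third, when an initial batch of items is rated in turn, $O(k^2\log N)$ items suffice, and the exponent 2 is conditionally optimal (Theorems 8 and 10). The batch algorithm is also a result about sparse regression. In a Gaussian Bayesian network of known order, it predicts any node with fewer than $k$ ancestors at the rate of exhaustive search, with no eigenvalue condition.

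Section 1.1 reviews earlier work. Sections 2 and 3 give the model and the algorithm. Section 4 proves immunity, section 5 bounds the information loss, and section 6 describes what remains open.

### 1.1 Related Work

The idea of using the order of ratings against sybils comes from [15]. The guarantee there and ours are incomparable. Theirs needs no statistical model and allows informed attackers, but counts only myopic effects. Ours needs a model and an uninformed attacker, and counts all effects. Resnick and Sami [16] later showed that a logarithmic information cost is unavoidable, even against sybils that guess at random. Kutty and Sami [13] study markets with both stochastic and adversarial advisers.

Van Roy and Yan [21] and Steinhardt *et al.* [18] give guarantees that depend on the fraction of honest data or raters. DSybil [22] and Christiano's algorithm [4] tolerate large dishonest majorities, but do not learn a regression on the honest raters.

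In online regression, exponential weighting gives regret roughly proportional to $k\log(NT)$ [7], with no known efficient implementation. Efficient methods have regret linear in $N$ [2], or of order $\sqrt T$ with a dependence on the $\ell_1$ norm of the coefficients [12]. There is evidence that dependence on conditioning is unavoidable for efficient algorithms that output sparse predictors [8, 23].

The closest algorithms remove that dependence for special designs. Kelner *et al.* treat attractive and walk-summable graphical models [9], dependency graphs of low treewidth [10], and covariances that are well-conditioned after rescaling, apart from a low-rank part [11]. An attacker can violate each of these conditions. Daskalakis *et al.* [5] learn equal-variance Gaussian networks without condition number bounds, and their polynomial-time version assumes bounded variances. We know of no earlier efficient algorithm with loss $\mathrm{poly}(k,\log N,\log T)$ when sybils may copy freely from honest raters and from each other.

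We borrow several tools. The greedy step is orthogonal matching pursuit, and Lemma 4 adapts the analyses of Tropp [20] and Donoho *et al.* [6]. Regression on earlier residuals appears in Cholesky-based covariance estimation [17]. The audit uses the descent argument familiar from regularity lemmas [19]. Alon *et al.* [1] assign blame from a sequential record in a different setting. The reduction behind our lower bound is due to Buhai *et al.* [3] and Kelner *et al.* [11].

## 2. THE RATING PROCESS

There are $N$ identities, of which an unknown set $H$ is honest. Items $t=1,2,\dots$ arrive in turn. On each item the identities post real-valued ratings $x_i(t)$ one at a time, and the system records the order. A target's label is simply her own rating.

Each $j\in H$ has an unknown set of *ancestors* $A_j\subseteq H\setminus\{j\}$, with $A_h\subseteq A_j$ whenever $h\in A_j$. We call $j$ a *descendant* of her ancestors, and they always post before she does. Write $\bar A_j=A_j\cup\{j\}$ and assume $|\bar A_j|\le k\le N$. The *depth* of $j$ is 1 if $A_j$ is empty, and otherwise one more than the largest depth in $A_j$. Let $D\le k$ bound all depths. The choice $D=k$ is always valid.

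The vector of honest ratings is independent and identically distributed across items, and satisfies

$$x_j=\mu_j+\sigma_jz_j,\qquad \mu_j=\sum_{h\in A_j}w_{jh}x_h .\tag{1}$$

The weights $w_{jh}$ and scales $\sigma_j>0$ are unknown. The *innovation* $z_j$ has $Ez_j^2=1$. Conditional on the ratings of all honest raters other than $j$ and her descendants, it satisfies

$$E\,e^{sz_j}\le e^{K^2s^2/2}\quad\text{for all real }s.\tag{2}$$

We choose units so that $Ex_j^2\le1$. The system knows only $N$, $k$, $D$ and $K$. Informal bounds treat $K$ as a constant.

For example, *every* centered nonsingular Gaussian distribution on $k$ raters who post in a fixed order fits the model, with $K=1$. A fixed order is also assumed in the information-loss analysis of [15]. Centered $\pm1$ ratings with linear conditional means fit with $K=1/\min_j\sigma_j$.

Two consequences will be used throughout. By (2), the innovations are orthonormal random variables. By (1), each $z_j$ is a linear form in the ratings, and the forms $z_g$, $g\in A_j$, are a basis for the linear forms supported on $A_j$.

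### 2.1 Measuring Information Loss

The system keeps a list $S_j$ for each user $j$. An underlying recommender is given only the rating values of $j$ and of the raters on that list. Under quadratic loss the ideal prediction is $\mu_j$, with expected loss $\sigma_j^2$. A list $S\subseteq A_j$ therefore discards

$$\Delta_j(S)=E\big(x_j-E[x_j\mid x_S]\big)^2-\sigma_j^2$$

per item. In the terms of [15], this is the informativeness of the omitted raters. The *information loss* over $T$ items is $\sum_{t\le T}\Delta_j(S_j(t))$, where $S_j(t)$ is the list in force for item $t$.

Our algorithm also supplies its own linear predictor $\psi_j\cdot x$. Its *excess error* is $E(\psi_j\cdot x-\mu_j)^2$ on a fresh item.

## 3. THE ORIGINALITY FILTER ALGORITHM

Fix a failure probability $\delta\in(0,1)$ and a sufficiently large absolute constant $C$. Items are grouped into consecutive blocks. Block $\ell$ has $m_\ell$ items and tolerance $\gamma_\ell$, where

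$$\lambda_\ell=CK^4\ln\frac{2N\max(\ell,D)}{\delta},\qquad m_\ell=2^{\max(\ell-D,0)}\lceil10^4k^2\lambda_1\rceil,\qquad \gamma_\ell=\sqrt{\lambda_\ell/m_\ell}.$$

Since $\lambda_\ell$ is constant up to $\ell=D$ and $\lambda_\ell\le\lambda_{\ell+1}\le2\lambda_\ell$, we have

$$k\gamma_\ell\le 0.01,\qquad \gamma_{\ell}\le\sqrt2\,\gamma_{\ell+1}.\tag{3}$$

Within a block we drop the index $\ell$ and regard $x_i$ and $z_j$ as vectors in $\mathbb R^m$. We use the inner product $\langle f,g\rangle=\frac1m\sum_tf(t)g(t)$ and its norm $\|\cdot\|$. The 0/1 vector $[a<b]$ marks the items on which $a$ posts before $b$. Products of vectors are coordinatewise. To *cap* a vector is to set it to zero from the first item at which its running sum of squares would exceed $2m$. A capped vector has $\|f\|^2\le2$.

Each identity $i$ enters a block with a linear form $\phi_i\in\mathbb R^N$, fitted on earlier blocks. Its *surprise* $r_i$ is obtained by evaluating $\phi_i$ on each item, with ratings posted after $i$'s replaced by zero, and capping the result. Thus $r_i(t)$ is determined once $i$ has posted on item $t$. The *tests* for $i$ are the vectors

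$$F_i=\{\,r_a\,[a<i]\,[b<i]\ :\ a,b\text{ identities}\,\}.$$

On each item, every test is determined before $i$ posts. The second indicator is needed because sybils may change their position from item to item.

Figure 1 gives the algorithm. There $e_j$ is the $j$th coordinate vector, and ties go to the smallest index.

```
OriginalityFilter
 1. Set φ_i = 0, ψ_i = 0 and S_i = ∅ for all i.
 2. At the end of each block ℓ:
    a. Compute all surprises r_i. Run Audit(i) for all i.
    b. For each j, let Q_j be the identities that passed and that
       posted before j on every item of the block.
       Let (φ'_j, ψ'_j) = Fit(j, Q_j).
    c. For each j, replace φ_j by φ'_j. If ℓ ≥ D, also replace
       ψ_j by ψ'_j and add the support of ψ'_j to S_j.

Audit(i)
 1. v = r_i.
 2. Repeat 200k times: if some f in F_i has |<f,v>| > 2γ,
    replace v by v − (γ/2) sign(<f,v>) f.
 3. Pass if |<f,v>| ≤ 2γ for all f in F_i and ‖v − r_i‖ ≤ 20γ√k.

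Fit(j, Q)
 1. P = ∅, u = x_j.
 2. While |P| < k and some i in Q has |<r_i,u>| > 3γ‖u‖:
    a. Add to P the i in Q that maximizes |<r_i,u>|.
    b. Let u = x_j − Σ_{i in P} α_i r_i be the least-squares residual.
 3. Let ψ = Σ_{i in P} α_i φ_i and φ = (e_j − ψ)/‖u‖ (φ = 0 if u = 0).
    Return (φ, ψ).
```

**Figure 1: The filter and its two subroutines.**

The audits dominate the running time. They take $O(kN^3m)$ arithmetic operations per block, or $O(kN^3)$ per item.

## 4. STRATEGIC PROPERTIES

We first describe the attacker. We then isolate the only probabilistic step, after which the argument is deterministic.

**Assumptions:** The attacker controls every identity outside $H$. It knows the model and the algorithm, has unlimited computing power, and sees each rating when it is posted. It chooses the sybils' ratings, and it chooses who posts next, honest raters included, as long as ancestors precede descendants. A sybil that abstains is recorded as posting 0 at the end of the item.

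The attacker is *uninformed*: its choices depend only on what has been posted and on coins independent of the honest ratings. Honest raters report their own opinions, so an attack does not alter their values.

Call a block *good* if the following hold for all honest $g,h$ and all identities $i$:

- **(G1)** $|\langle z_g,z_h\rangle-\mathbf 1_{g=h}|\le2\gamma$.
- **(G2)** $|\langle z_g[g<i],\,z_h[h<i]\rangle|\le2\gamma$ if $g\ne h$.
- **(G3)** $|\langle f,z_h\rangle|\le\gamma$ for all $f\in F_h$.

**LEMMA 1.** *(Good Blocks) Against any uninformed attacker, all blocks are good with probability at least $1-\delta$.*

**PROOF.** Fix a block $\ell$ and $h\in H$. Let $\mathcal G_t$ be generated by the attacker's coins, the honest ratings of items before $t$, and the item-$t$ ratings of honest raters other than $h$ and her descendants. Everything that happens before $h$ posts on item $t$ is $\mathcal G_t$-measurable, and $z_h(t)$ satisfies (2) given $\mathcal G_t$.

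Suppose each $f(t)$ is $\mathcal G_t$-measurable and $\|f\|^2\le2$ always. Then $\exp\sum_t\big(sf(t)z_h(t)-K^2s^2f(t)^2/2\big)$ has mean at most 1. Markov's inequality with $s=\pm\gamma/(2K^2)$ gives

$$\Pr\big(|\langle f,z_h\rangle|>\gamma\big)\le2e^{-\lambda/(4K^2)}.\tag{4}$$

Apply this to each $f\in F_h$, which gives (G3). Apply it also to the capped versions of $z_g[g<h]$ and $z_g[g<h][h<i]$.

The variables $z_h(t)^2$ are independent and sub-exponential. Bernstein's inequality gives $|\|z_h\|^2-1|\le2\gamma$ except with probability $2e^{-c\lambda/K^4}$, for an absolute constant $c>0$. When these norm bounds hold, the caps just introduced change nothing. For $g\ne h$, split the inner products in (G1) and (G2) according to which of $g,h$ posts first. Each half is one of the quantities bounded by $\gamma$ above.

There are at most $4N^3$ events per block, and $K\ge1$. For large $C$ their total failure probability is at most $\delta/(2\ell^2)$. Now sum over $\ell$. □

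By (3) and Gershgorin's theorem, a vector $c$ supported on at most $k$ honest raters satisfies, in a good block,

$$0.98\sum c_g^2\le\Big\|\sum c_gz_g\Big\|^2\le1.02\sum c_g^2,\qquad \Big\|\sum c_gz_g[g<i]\Big\|^2\le1.02\sum c_g^2.\tag{5}$$

The first pair of inequalities needs only (G1).

**Accurate forms:** For $h\in H$, call $\phi_h$ *$\theta$-accurate* if, as an identity of linear forms,

$$\phi_h\cdot x=z_h+\sum_{g\in\bar A_h}\beta_{hg}z_g\qquad\text{with all }|\beta_{hg}|\le\theta .$$

Such a form is supported on $\bar A_h$.

**Observation:** Let $A=A_j$. Suppose (G1) holds, and that every $h\in A$ has a $9\gamma$-accurate form and $r_h=\phi_h\cdot x$. The $A\times A$ matrix $\beta$ has absolute row sums at most $0.09$. Hence $B=\sum_{n\ge0}(-\beta)^n$ inverts $I+\beta$ and has absolute row sums at most $1.1$. Because ancestry is transitive, $B_{ga}=0$ unless $a\in\bar A_g$. So

$$z_g=\sum_{a\in\bar A_g}B_{ga}r_a,\qquad\sum_a|B_{ga}|\le1.1\qquad(g\in A).\tag{6}$$

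The Gram matrix of the $z_g$, $g\in A$, has absolute row sums at most $1.02$. Therefore

$$\sum_{g\in A}|\langle r_h,z_g\rangle-\mathbf 1_{h=g}|\le2k\gamma+1.02\cdot9k\gamma\le\tfrac14\qquad(h\in A).\tag{7}$$

**LEMMA 2.** *(Honest Raters Pass) In a good block, if $h\in H$ has a $9\gamma$-accurate form, then $r_h=\phi_h\cdot x$ and $h$ passes the audit.*

**PROOF.** By (5), $\|\phi_h\cdot x-z_h\|^2\le83k\gamma^2$, so $\|\phi_h\cdot x\|\le1.01+0.1<\sqrt2$. The cap is therefore inactive. Everyone in the support of $\phi_h$ posts no later than $h$, so $r_h=\phi_h\cdot x$.

Suppose the audit updates $v$ to $v'$ using a test $f$ and sign $s$. By (G3), $s\langle f,v-z_h\rangle>\gamma$. Thus

$$\|v'-z_h\|^2=\|v-z_h\|^2-\gamma s\langle f,v-z_h\rangle+\tfrac{\gamma^2}4\|f\|^2<\|v-z_h\|^2-\tfrac{\gamma^2}2 .$$

There can be at most $166k$ updates, so the final $v$ violates no test. Both $v$ and $r_h$ are within $\gamma\sqrt{83k}$ of $z_h$, so $\|v-r_h\|\le20\gamma\sqrt k$. □

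The next lemma is where the order of ratings does its work. It assumes nothing about the form, ratings or timing of identity $i$.

**LEMMA 3.** *(Separation) In a good block, let $j\in H$ and suppose all her ancestors have $9\gamma$-accurate forms. Then every identity $i$ that passes the audit satisfies*

$$\sum_{g\in A_j}|\langle r_i,z_g\rangle-\mathbf 1_{i=g}|\le\tfrac14.\tag{8}$$

**PROOF.** By Lemma 2 the Observation applies, and for $i\in A_j$ the claim is (7). Let $i\notin A_j$, and let $s_g$ be the sign of $\langle r_i,z_g\rangle$. The left side of (8) equals $\langle r_i,p\rangle+\langle r_i,q\rangle$, where

$$p=\sum_{g\in A_j}s_gz_g[g<i],\qquad q=\sum_{g\in A_j}s_gz_g[i<g].$$

The vector $q$ holds what $i$ could not foresee. Since $r_i[i<g]\in F_g$, (G3) gives $|\langle r_i,q\rangle|\le k\gamma$.

The vector $p$ holds what $i$ could have copied. For $a\in\bar A_g$ we have $[g<i]=[a<i][g<i]$. So by (6),

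$$p=\sum_{g\in A_j}\sum_{a\in\bar A_g}s_gB_{ga}\;r_a[a<i][g<i].$$

This is a combination of tests in $F_i$ with total absolute weight at most $1.1k$. Also $\|p\|\le\sqrt{1.02k}$, by (5). Let $v$ be the final vector in $i$'s audit. Then

$$|\langle r_i,p\rangle|\le|\langle v,p\rangle|+\|r_i-v\|\,\|p\|\le2.2k\gamma+20.2k\gamma .$$

The total is at most $23.4k\gamma<1/4$. □

**LEMMA 4.** *(Exact Selection) Let $j\in H$ and $A_j\subseteq Q$. Suppose that (G1) holds and $k\gamma\le0.01$. Suppose each $h\in A_j$ has $r_h=\phi_h\cdot x$ with $\phi_h$ supported on $A_j$. Suppose also that each $i\in Q$ satisfies (8) and $|\langle r_i,z_j\rangle|\le\gamma$. Then:*

*(a) Fit$(j,Q)$ makes the same choices as Fit$(j,A_j)$, and ends with $|\langle r_i,u\rangle|\le3\gamma\|u\|$ for all $i\in Q$.*

*(b) The returned $\phi$ is $6\gamma$-accurate. The returned $\psi$ is supported on $A_j$ and has excess error at most $36\sigma_j^2k\gamma^2$.*

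**PROOF.** As long as $P\subseteq A_j$, the form $e_j-\sum_{i\in P}\alpha_i\phi_i$ can be expanded in innovations. This gives $u=\sigma_jy$, where

$$y=z_j+\sum_{g\in A_j}c_gz_g .$$

Let $M=\max_g|c_g|$, with $M=0$ if $A_j$ is empty. By (5), $0.98\le\|y\|\le1.01(1+M\sqrt k)$. By (8), every $i\in Q\setminus A_j$ has

$$|\langle r_i,y\rangle|\le M/4+\gamma,$$

while an ancestor $h$ with $|c_h|=M$ has

$$|\langle r_h,y\rangle|\ge3M/4-\gamma .$$

If some $i\notin A_j$ attains the largest correlation, then $M\le4\gamma$. That correlation is then at most $2\gamma<3\gamma\|y\|$, and the loop stops. So whenever the loop continues, every maximizer is an ancestor. No identity is chosen twice, since $u$ is orthogonal to the surprises already chosen. As $|A_j|<k$, the size limit never ends the loop. This proves (a).

At termination,

$$3M/4-\gamma\le3\gamma\|y\|\le3.03\gamma+0.0303M,$$

so $M\le5.7\gamma$. As linear forms, $\mu_j-\psi\cdot x=\sigma_j\sum c_gz_g$. The innovations are orthonormal, so the excess error is $\sigma_j^2\sum c_g^2\le36\sigma_j^2k\gamma^2$.

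Finally, by (G1) and (5),

$$\big|\|y\|^2-1\big|\le2\gamma+4k\gamma M+1.02kM^2\le3\gamma .$$

Hence $|1/\|y\|-1|\le2\gamma$ and $|c_g|/\|y\|\le6\gamma$. Since $\phi\cdot x=y/\|y\|$, the form $\phi$ is $6\gamma$-accurate. □

Define the *reference run* as the algorithm applied to the honest raters alone, with no audits and with the true sets $Q_j=A_j$. Each of its forms $\phi_j$ is supported on $\bar A_j$. Its output therefore depends only on the honest rating values, and not on the attacker or the schedule. We can now state the main result.

**THEOREM 5.** *(Immunity) In the model of section 2, against any uninformed attacker, the following holds with probability at least $1-\delta$. For every honest $j$ and at all times, $S_j$ and $\psi_j$ equal those of the reference run, and $S_j\subseteq A_j$. After each block $\ell\ge D$, the excess error of $\psi_j$ is at most $36\sigma_j^2k\lambda_\ell/m_\ell$.*

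**PROOF.** By Lemma 1 we may assume that all blocks are good. We show by induction on $\ell$ that, for every honest $j$ of depth at most $\ell$, the output of Fit in block $\ell$ equals the reference output and satisfies Lemma 4(b).

The ancestors of such a $j$ have depth at most $\ell-1$. In particular, there are none if $\ell=1$. By induction they enter block $\ell$ with their reference forms. These forms are $6\gamma_{\ell-1}$-accurate, and so $9\gamma_\ell$-accurate by (3).

By Lemma 2 the ancestors pass the audit. They always precede $j$, so $A_j\subseteq Q_j$. By Lemma 3 every $i\in Q_j$ satisfies (8). Each such $i$ also has $r_i=r_i[i<j]\in F_j$, so $|\langle r_i,z_j\rangle|\le\gamma$ by (G3). Lemma 4 now completes the induction.

Lists and predictors change only after blocks $\ell\ge D$, when the claim covers every honest rater. □

**COROLLARY 6.** *(No Damage) Run the filter, with the same parameters and honest ratings, once with an uninformed attacker and once without. Place any recommender behind it as in section 2.1, using the same coins in both runs. With probability at least $1-2\delta$, every prediction for every honest user is the same in the two runs.*

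**PROOF.** Each run agrees with the reference run except with probability $\delta$. □

**Remark:** A bounded leak can be tolerated. Suppose the attacker is given $B$ bits computed from all honest ratings, including future ones. Each value of those bits defines an uninformed attacker. By a union bound, Theorem 5 still holds if the filter is run with $\delta2^{-B}$ in place of $\delta$. This adds $O(K^4B)$ to $\lambda_\ell$.

**Remark:** Some limit on foresight is necessary if sybils are to be excluded. A sybil that could foresee $h$'s ratings could post a copy just before her. The record would be identical to one in which the first identity is honest and the second is a clone.

## 5. BOUNDING THE INFORMATION LOSS

Empty lists would also be immune to attack. We now show that the filter's lists omit little.

### 5.1 Items Rated One at a Time

**THEOREM 7.** *(Information Loss) On the event of Theorem 5, for every honest $j$ and every $T\ge3$,*

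$$\sum_{t\le T}\Delta_j(S_j(t))=O\Big(K^4k^2\big(D\log(2N/\delta)+\log\log T\big)\Big).$$

*The excess errors of the filter's own predictors over these items sum to at most $Dm_1+72k\lambda^*\log_2T$, where $\lambda^*=\lambda_{D+\lceil\log_2T\rceil}$.*

**PROOF.** Each item in the first $D$ blocks costs at most $Ex_j^2\le1$ under either measure, for a total of $Dm_1$. At most $\log_2T$ later blocks meet the first $T$ items.

For $\ell\ge D$, the predictor used in block $\ell+1$ has excess error at most $36k\lambda^*/m_\ell$, and that block has $2m_\ell$ items. This proves the second claim.

The list used in block $\ell+1$ contains the support of that predictor, so it also has $\Delta_j\le36k\lambda^*/m_\ell$. The lists are nested subsets of $A_j$, and so take at most $k$ values. Fix a value used after block $D$. Let $\ell+1$ be the last block meeting the first $T$ items in which it is used. Blocks $D+1,\dots,\ell+1$ contain at most $4m_\ell$ items, so this value contributes at most $144k\lambda^*$.

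The total is at most $Dm_1+144k^2\lambda^*$, which has the stated order because $D\le N$. □

### 5.2 An Initial Batch

The factor $D$ arises because each level of ancestry is learned on fresh items. If items were reused, a sybil could steer its fitted form using honest ratings it had seen earlier in the same block.

This cannot happen when $m$ items are rated as a *batch*. In a batch, the identities take turns in a fixed order $1,\dots,N$, with ancestors before descendants. Each posts all $m$ ratings at once. A sybil's ratings may depend in any way on earlier turns and on the attacker's coins. Figure 2 gives a one-pass algorithm for this case, which takes $O(kN^2m)$ operations.

```
OneBatch
 1. Q = ∅.
 2. For j = 1, ..., N:
    a. (φ_j, ψ_j) = Fit(j, Q), and r_j = φ_j · x.
    b. If r_j ≠ 0 and |<r_i,r_j>| ≤ 3γ for all i in Q, add j to Q.
```

**Figure 2: The filter for a single batch.**

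**THEOREM 8.** *(One Batch) Let $\lambda=CK^4\ln(2N/\delta)$, $m\ge10^4k^2\lambda$ and $\gamma=\sqrt{\lambda/m}$. Against any uninformed attacker, with probability at least $1-\delta$, the following holds for every honest $j$. OneBatch returns the same $(\phi_j,\psi_j)$ as it would if every honest $h$ were fitted with $Q=A_h$. The form $\phi_j$ is $6\gamma$-accurate, and $\psi_j$ is supported on $A_j$ with excess error at most $36\sigma_j^2k\lambda/m$.*

**PROOF.** Fix an honest $h$. Condition on the attacker's coins and on all $m$ ratings of every honest rater other than $h$ and her descendants. This fixes $r_i$ for each $i<h$, and $\|r_i\|\le1$. The entries of $z_h$ remain independent and satisfy (2), so (4) applies. Property (G1) concerns only honest ratings, and was bounded in Lemma 1. Thus, with probability at least $1-\delta$, (G1) holds and

$$|\langle r_i,z_h\rangle|\le\gamma\qquad\text{for all }h\in H,\ i<h.\tag{9}$$

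We show by induction along the order that each honest $j$ satisfies the claims and joins $Q$. At her turn, her ancestors are in $Q$ with accurate forms, so (6) and (7) hold.

Take $i\in Q\setminus A_j$ and $g\in A_j$. If $i<g$, then $|\langle r_i,z_g\rangle|\le\gamma$ by (9). If $g<i$, then all of $\bar A_g$ was in $Q$ when $i$ joined. Step 2b and (6) then give $|\langle r_i,z_g\rangle|\le3.3\gamma$.

Summing over $g$ proves (8) for this $i$, and (7) proves it for the ancestors. Together with (9) for $h=j$, this supplies the hypotheses of Lemma 4. That lemma gives the claims, and its part (a) shows that $j$ joins $Q$. □

**COROLLARY 9.** *Use OneBatch as the first block, and then continue as in Figure 1 with the parameter $D$ set to 1, whatever the true depths. Against any uninformed attacker, with probability at least $1-2\delta$, the output for honest users equals that of the corresponding reference run, and each has information loss $O\big(K^4k^2(\log(2N/\delta)+\log\log T)\big)$.*

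**PROOF.** By Theorem 8, all honest forms are $6\gamma_1$-accurate after one block and equal their reference values. The induction step of Theorem 5 then applies to every honest rater in each later good block. The proof of Theorem 7 applies with $D=1$. □

**Remark:** Consider $m$ independent samples from a centered Gaussian Bayesian network whose topological order is known. Let $j$ have fewer than $k$ ancestors, with positive noise variances on $\bar A_j$. Take $H=\bar A_j$. An uninformed attacker can generate every other node from its conditional law given the earlier nodes. So Theorem 8 predicts $x_j$ with excess error $O(\sigma_j^2k\log N/m)$ once $m\ge C'k^2\log N$, for a constant $C'$. The rest of the network may be dense or singular. For $N\ge k^2$ this is the minimax rate, even for independent features [14].

### 5.3 A Conditional Lower Bound

Let $\xi\in\mathbb R^N$ have $k$ nonzero entries, each $\pm1/\sqrt k$. Its last entry is $-1/\sqrt k$, and the other positions and signs are uniformly random. The *planted* distribution is $\mathcal N(0,I-\frac{k}{k+1}\xi\xi^\top)$, with $\xi$ drawn once. The *null* distribution is $\mathcal N(0,I)$. The following is a special case of the hardness assumption of Buhai *et al.* [3], who support it with low-degree and statistical query lower bounds.

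**Conjecture:** For fixed $\epsilon\in(0,1)$ and $N=k^2$, no polynomial-time algorithm distinguishes these distributions with probability $1-o(1)$ from $O(k^{2-\epsilon})$ samples.

The reduction below follows [3, 11]. We add only the observation that their instance is a random flooding attack.

**THEOREM 10.** *(Quadratic Cost) Assume the conjecture. Fix $\epsilon\in(0,1)$, and let $N=k^2$ and $T=\lceil k^{2-\epsilon}\rceil$. Even for Gaussian ratings, a fixed order and sybils that post independent noise, no polynomial-time algorithm can guarantee either of the following with probability $1-o(1)$:*

*(a) After $O(T)$ training items, its next $T$ predictions satisfy $\sum_t(\hat x_j(t)-\mu_j(t))^2\le T/50$.*

*(b) It lists no sybil and has information loss below $T/6$ on the first $T$ items.*

**PROOF.** In the planted case, let $H$ be the support of $\xi$ and let the target be $j=N$, with all other honest raters as ancestors. The remaining coordinates are independent noise. By the Sherman–Morrison formula, the variance of $x_j$ given $s$ of her $k-1$ ancestors is $(1+\frac1{k-s})^{-1}$. Thus $\sigma_j^2=1/2$, and every proper subset $S$ of $A_j$ has $\Delta_j(S)\ge1/6$.

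Suppose (a) holds. In the planted case, the triangle inequality gives

$$\sum_t(\hat x_j-x_j)^2\le\big(\sqrt{1/50}+\sqrt{1/2}+o(1)\big)^2T=(0.72+o(1))T$$

with probability $1-o(1)$. In the null case, $W=\sum_t(\hat x_jx_j-\hat x_j^2/2)$ has $Ee^W=1$. So $\sum_t(\hat x_j-x_j)^2=\sum_tx_j^2-2W\ge0.8T$ with probability $1-o(1)$. The observed loss distinguishes the two cases.

Suppose (b) holds. In the planted case, with probability $1-o(1)$, the union $U$ of the first $T$ lists is exactly $A_j$. Answer "null" if $|U|\ne k-1$. Otherwise regress $x_j$ on $x_U$ using $T$ fresh items. The mean squared residual is distributed as $\mathrm{Var}(x_j\mid x_U)\,\chi^2_{T-k+1}/T$. Since $k=o(T)$, it tends to $1/2$ in the planted case and to 1 in the null case. □

## 6. CONCLUSION AND FUTURE WORK

For linear rating models and uninformed attackers, non-myopic manipulation can be eliminated with high probability, in polynomial time and without knowing the model. The proof has two main ingredients. Predicting every rater, not only the target, turns collinear ratings into nearly orthonormal surprises. The order of posting then shows which of two correlated identities is the copy.

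The main limitation is the assumption about the attacker. One with real information about every item falls outside our theorems, and might get sybils listed or honest raters rejected. Exclusion is impossible under full foresight, but a bound on total damage may be possible under limited foresight.

We also require that honest raters rate every item, that ancestors always post first, and that $k$ bound the number of ancestors. Missing ratings and varying orders among dependent raters remain open. We have not optimized the constants, which are far too large for practice.

Finally, without an initial batch, our upper bound of order $Dk^2\log N$ matches the conditional lower bound only for small depth. We do not know whether an attacker who adapts item by item can force the factor $D$.
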